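\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Short Proof of the Wasserstein Bound for Online Multiplicative
Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bhattacharya and Jiang showed that online Multiplicative Stochastic
Gradient Descent (M-SGD) with step size $\gamma$ is within squared Wasserstein
distance $O(\gamma)$ of a diffusion, provided that the minibatch size $m$ is
exponentially large in the number of iterations. We derive this theorem from
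one linear inequality, which serves for the algorithm and the diffusion alike.
The proof needs no special coupling, no auxiliary algorithm and no preliminary
moment bound uniform in $\gamma$. It gives $O(\gamma^2+\gamma/m)$ for every
$m\ge1$ and for weights of either sign. An example shows that this order is
optimal under the stated assumptions.
\end{abstract}
\noindent\textbf{Keywords:} Multiplicative Stochastic Gradient Descent,
diffusion approximation, gradient flow, Wasserstein distance, weighted norm

\section{Introduction}

Stochastic Gradient Descent (SGD) minimizes an objective function
$g(\theta)=\E\, l(\theta,u)$ using gradients of the loss $l$ at randomly
sampled data. Choosing a minibatch of $m$ out of $n$ data points amounts to
giving each point a random weight, equal to $1/m$ or $0$. Wu et
al.~\cite{wu} introduced M-SGD, in which the weights keep their mean and
covariance but may follow any distribution. The online version draws new data
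and new weights at each iteration:
\begin{equation}\label{msgd}
y_{k+1}=y_k-\gamma\sum_{i=1}^n w_{i,k}\nabla l(y_k,u_{i,k}),
\qquad k=0,1,\dots,K-1.
\end{equation}

The main non-asymptotic result of Bhattacharya and Jiang
\cite[Theorem 4]{bj} compares \eqref{msgd} with a diffusion over a fixed
horizon $T=K\gamma$. It bounds the squared Wasserstein distance by
$O(\gamma^2+\gamma)$ when $m\ge3^K$. Its proof passes through gradient
descent, the gradient flow and SGD with Gaussian error, and takes eight
lemmas, two propositions and an auxiliary theorem. The factor $3^K$ comes from
squaring a three-term triangle inequality at every iteration. Further
arguments treat nonnegative weights with $m\ge K^2$, and strongly convex
objectives.

The closest other result we know is due to Fontaine, De Bortoli and Durmus
\cite[Theorem 1]{fdd}. For uniformly Lipschitz sample gradients they couple
SGD to its diffusion by optimal transport, and bound the error, up to a
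logarithm, in terms of the distance of the noise from a Gaussian. They also
remark that SGD is within $O(\sqrt\gamma)$ of the gradient flow. Comparison
with the flow is classical, both for stochastic approximation
\cite[Chapter 9]{borkar} and for diffusions with small noise
\cite[Chapter 2]{fw}; see \cite[Theorem 5.7]{zm} for a recent asymptotic
version. One could assemble the Wasserstein bound along those lines, with one
argument for the diffusion and another for the recursion. For the recursion, a
standard pattern is to bound the moments uniformly in the step size and then to
compare with the deterministic Euler scheme, as in \cite[Lemmas 1 and 2]{ahs}
for Gaussian noise. The error of that scheme must then be added.

We also compare with the flow, but replace these stages by a single estimate.
M-SGD satisfies the It\^o isometry of the diffusion as an inequality, at all
times and not only at grid points, so the two processes need not be
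distinguished. We bound the noise in terms of the very error we wish to
estimate, which removes the moment bound. We charge the time discretization to
the deterministic flow, which removes all estimates of random increments. In
the exponentially weighted norm of Bielecki \cite{bielecki}, the error $r$ then
satisfies
\[
r\le \tfrac12\, r+O\big(\gamma+\sqrt{\gamma/m}\big),
\]
and the theorem follows. The tools are standard. Our contribution is this
arrangement of them, which yields all four Wasserstein bounds of \cite{bj} at
once and lifts their restrictions on $m$.

\section{Preliminaries}

Let $0<\gamma<1$, $T=K\gamma$, $n\ge2$ and $1\le m\le n$. We write $|\cdot|$ for
the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and
Frobenius norms, and $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$. The
Wasserstein distance $W_2(U,V)$ is the infimum of $\|U-V\|$ over all couplings
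of the two laws.

The interpolated M-SGD process, the interpolated SGD with Gaussian error and
the diffusion are defined by
\begin{align}
Y_t&=Y_{k\gamma}-(t-k\gamma)\sum_{i=1}^n w_{i,k}\nabla l(Y_{k\gamma},u_{i,k}),
\label{Y}\\
D_t&=D_{k\gamma}-(t-k\gamma)\nabla g(D_{k\gamma})
+\sqrt{\gamma/m}\,\sigma(D_{k\gamma})(B_t-B_{k\gamma}),\label{D}\\
dX_t&=-\nabla g(X_t)\,dt+\sqrt{\gamma/m}\,\sigma(X_t)\,dB_t.\label{X}
\end{align}
Here $B$ is a standard Brownian motion, $t\in(k\gamma,(k+1)\gamma]$ in the
first two lines, and all three processes start at a fixed $x_0\in\R^p$. The
process $D$ plays no part in comparing $Y$ with $X$. We include it because the
same proof covers it.

\begin{assumption}\label{a:loss}
The loss is continuously differentiable in $\theta$, and
\[
|\nabla l(\theta,u)-\nabla l(\theta',u)|\le h_1(u)|\theta-\theta'|.
\]
When $u$ has the data distribution $Q$, we have $g(\theta)=\E\,l(\theta,u)$ and
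$\E|\nabla l(\theta,u)|^2<\infty$ for all $\theta$, and $L=\E\,h_1(u)<\infty$.
\end{assumption}

\begin{remark}
Difference quotients of $l(\cdot,u)$ at $\theta$ with increment at most $1$ are
dominated by $|\nabla l(\theta,u)|+h_1(u)$. Hence
$\nabla g(\theta)=\E\nabla l(\theta,u)$, and $\nabla g$ is $L$-Lipschitz.
\end{remark}

\begin{assumption}\label{a:sigma}
We have $\sigma(\theta)\sigma(\theta)^{\mathsf T}=\Var(\nabla l(\theta,u))$ and
$\|\sigma(\theta)-\sigma(\theta')\|_2\le L_1|\theta-\theta'|$ for some $L_1>0$.
\end{assumption}

\begin{remark}\label{r:S}
A matrix $A$ with $p$ rows has $\|A\|_F\le\sqrt p\,\|A\|_2$. Thus the noise level
\[
S(\theta)=\|\sigma(\theta)\|_F=\|\nabla l(\theta,u)-\nabla g(\theta)\|
\]
is Lipschitz with constant $\kappa=\sqrt p\,L_1$. Since its coefficients are
Lipschitz, \eqref{X} has a unique strong solution, and
$\sup_{t\le T}\|X_t\|<\infty$ \cite[Chapter 5, Theorems 2.5 and 2.9]{ks}. We use
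only the finiteness of this supremum.
\end{remark}

\begin{assumption}\label{a:weights}
The data $u_{i,k}$ are iid with law $Q$. The vectors
$(w_{1,k},\dots,w_{n,k})$, $k\ge0$, are iid and independent of the data, with
\[
\E w_{i,k}=\frac1n,\quad \Var(w_{i,k})=\frac{n-m}{mn^2},\quad
\Cov(w_{i,k},w_{j,k})=-\frac{n-m}{mn^2(n-1)}\quad(i\ne j).
\]
\end{assumption}

\begin{remark}
The sum of the weights has mean $1$ and variance $0$, and
$\E w_{i,k}^2=1/(mn)$. Therefore
\begin{equation}\label{weights}
\sum_{i=1}^n w_{i,k}=1\ \text{ a.s.},\qquad \E\sum_{i=1}^n w_{i,k}^2=\frac1m.
\end{equation}
The Wasserstein bound uses nothing else about the law of the weight vector.
\end{remark}

This is the setting of \cite[Assumptions 1--5]{bj}, without the second
derivatives, third moments and exponential moments required there. The
independence of weights and data is implicit in that paper and is used in its
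proofs.

\section{Main Results}

\subsection{The Central Limit Theorem}

Our subject is Theorem~\ref{t:main} below. For completeness we first record the
central limit theorems of \cite{bj}, on which it does not depend. We drop the
index $k$ and let $m$ vary with $n$.

\begin{theorem}\label{t:clt}
Let Assumptions \ref{a:loss}--\ref{a:weights} hold, together with one of the
following as $n\to\infty$:
\begin{itemize}
\item[(i)] $w_i=\frac1n+\sqrt{\frac{n-m}{mn(n-1)}}\,(V_i-\bar V)$, where
$V_1,V_2,\dots$ are iid with variance $1$ and $\bar V$ is the average of the
first $n$;
\item[(ii)] $m/n\to0$, and in probability $\sqrt m\max_i|w_i-\frac1n|\to0$ and
$m\sum_i(w_i-\frac1n)^2\to1$;
\item[(iii)] $m/n\to1$.
\end{itemize}
Then for every $\theta$,
\[
\sqrt m\Big(\sum_{i=1}^n w_i\nabla l(\theta,u_i)-\nabla g(\theta)\Big)
\xrightarrow{d}N\big(0,\sigma(\theta)\sigma(\theta)^{\mathsf T}\big).
\]
\end{theorem}

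The three cases contain Theorem 1, Theorem 2 and Corollary 1 of \cite{bj}. The
proof in the Appendix is the usual one for randomly weighted sums (compare
\cite[Theorem 2.1]{hd}), and we claim no novelty for it.

\subsection{Wasserstein Bounds}

\subsubsection{The General Regime}

Define
\begin{equation}\label{constants}
a=|\nabla g(x_0)|,\qquad b=\|\sigma(x_0)\|_F,\qquad
\beta=4L+8\kappa^2,\qquad c=b+\kappa a/\beta.
\end{equation}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:loss}--\ref{a:weights}, for every $1\le m\le n$ and
every $t\in[0,T]$,
\[
W_2^2(Y_t,X_t)\le
e^{2\beta T}\Big(2a^2\gamma^2+\frac{16c^2}{\beta}\,\frac{\gamma}{m}\Big).
\]
The same bound holds for $W_2^2(D_t,X_t)$ and $W_2^2(Y_t,D_t)$.
\end{theorem}

The Appendix contains the proof. Since $\gamma/m\le\gamma$, we recover
\cite[Theorem 4]{bj} without the condition $m\ge3^K$, and
\cite[Theorem 5]{bj} without the conditions $m\ge K^2$ and $w_{i,k}\ge0$. The
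bound for $W_2^2(D_t,X_t)$ gives \cite[Theorem 3]{bj}.

\begin{remark}
The statements in \cite{bj} list only $T,L,L_1,p$ as parameters of the
constants. The constants computed in its proofs also involve $a$ and $b$, as
ours do. Example~\ref{ex} shows that neither dependence can be removed.
\end{remark}

\begin{remark}
The proof works with any Lipschitz constant $\kappa>0$ of $S$. Centering does
not increase the norm $\|\cdot\|$, so
$|S(\theta)-S(\theta')|\le\|\nabla l(\theta,u)-\nabla l(\theta',u)\|$. If
$0<\|h_1(u)\|<\infty$, as in \cite{bj}, we may therefore take
$\kappa=\|h_1(u)\|$. The bound then has no explicit dependence on $p$.
\end{remark}

\subsubsection{The Convex Regime}

For strongly convex $g$, and under further conditions on $\gamma$ and $m$,
\cite[Theorem 6]{bj} bounds $W_2^2(Y_t,X_t)$ during iteration $k$ by
$C\rho^k+C'\gamma^2+C''\gamma$. Here $\rho$ is a contraction factor and the
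constants depend on $T$. Theorem~\ref{t:main} gives this bound with $C=0$, so
no separate argument is needed. The two remaining terms are necessary even for
a quadratic objective.

\begin{example}\label{ex}
Let $p=1$, $l(\theta,u)=(\theta-u)^2/2$ and $x_0=a\ge0$. Given $b>0$, put
$q=1/(12nK)$. Let $u$ take each of the values $\pm b/\sqrt q$ with probability
$q/2$, and the value $0$ otherwise. Then $\nabla g(\theta)=\theta$ and
$\sigma\equiv b$, so we may take $L=L_1=1$.
\end{example}

\begin{prop}\label{p:lower}
In Example~\ref{ex}, for any weights satisfying Assumption~\ref{a:weights},
\[
W_2^2(Y_T,X_T)\ge e^{-2T}\big(1-e^{-T/2}\big)^2a^2\gamma^2
+\frac{1-e^{-2T}}{4}\,b^2\,\frac\gamma m.
\]
\end{prop}

This is proved at the end of the Appendix. It shows that $\gamma^2+\gamma/m$ is
the best possible order for a bound whose constants depend only on
$T,L,L_1,p,a,b$.

\section{Discussion}

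M-SGD and the diffusion are close because each is within
$O(\gamma+\sqrt{\gamma/m})$ of the gradient flow. At this accuracy the Gaussian
shape of the error is irrelevant, and every coupling achieves the bound.
Proposition~\ref{p:lower} shows that no choice of coupling improves the order
in general. Its data distribution depends on $n$ and $K$, however, and finer
approximations are possible when more is known about the noise. See
\cite[Corollary 2]{fdd} for minibatches with fourth moments and nondegenerate
covariance, and \cite{kw} for strongly convex objectives. Like the constants
in \cite{bj}, ours grow with $T$, and we make no claim about long-time
behavior.

\section{Appendix}

The three proofs below are independent of one another.

\subsection*{Proof of the Central Limit Theorem}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Put $d_i=\sqrt m\,(w_i-1/n)$. In each case, in probability,
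\[
\max_i|d_i|\to0\qquad\text{and}\qquad\sum_i d_i^2-(1-m/n)\to0.
\]
In (i), $\sum_i d_i^2$ is $1-m/n$ times the sample variance of the $V_i$, which
tends to $1$. Also $|d_i|\le2\max_{j\le n}|V_j|/\sqrt n$, which tends to $0$
because $n\,\mathbb P(V_1^2>\delta n)\to0$ for every $\delta>0$. In (ii) both
limits are assumed. In (iii) they follow from $\E\sum_i d_i^2=1-m/n\to0$.

Since $\sum_i d_i=0$, the numbers $\alpha_i=\sqrt m\,w_i=d_i+\sqrt m/n$ satisfy
$\max_i|\alpha_i|\to0$ and $\sum_i\alpha_i^2=\sum_i d_i^2+m/n\to1$ in
probability. Fix $v\in\R^p$. The variables
$\zeta_i=v^{\mathsf T}(\nabla l(\theta,u_i)-\nabla g(\theta))$ are iid and
centered, with variance $s^2=|\sigma(\theta)^{\mathsf T}v|^2$. Their
characteristic function is $\varphi(x)=\exp(-s^2x^2/2+o(x^2))$ as $x\to0$.
Conditioning on the weights and using bounded convergence, we get
\[
\E\exp\Big(\mathrm{i}\sum_j\alpha_j\zeta_j\Big)
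=\E\prod_j\varphi(\alpha_j)\to e^{-s^2/2}.
\]
As $\sum_j w_j=1$, L\'evy's continuity theorem gives the result.
\end{proof}

\subsection*{Proof for the General Regime}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{A common form.} Let $Z$ be any of $X,D,Y$. Put $\hat s=s$ for $X$, and
$\hat s=\gamma\lfloor s/\gamma\rfloor$ for $D$ and $Y$. We claim that
\begin{equation}\label{form}
Z_t=x_0-\int_0^t\nabla g(Z_{\hat s})\,ds+M_t,\qquad
\|M_t\|^2\le\frac\gamma m\int_0^t\|S(Z_{\hat s})\|^2\,ds.
\end{equation}
For $X$ and $D$ this is the It\^o isometry. For $Y$, the weights sum to $1$, so
$M_t=\sum_k\tau_k\xi_k$, where $\tau_k\le\gamma$ is the length of
$[0,t]\cap[k\gamma,(k+1)\gamma]$ and
\[
\xi_k=\sum_{i=1}^n w_{i,k}
\big(\nabla g(Y_{k\gamma})-\nabla l(Y_{k\gamma},u_{i,k})\big).
\]
Given the earlier iterations and the current weights, these $n$ summands are
independent and centered. Hence $\|\xi_k\|^2=\|S(Y_{k\gamma})\|^2/m$ by
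\eqref{weights}, and the $\xi_k$ are orthogonal. Thus
$\|M_t\|^2=\sum_k\tau_k^2\|\xi_k\|^2\le\gamma\sum_k\tau_k\|\xi_k\|^2$, which is
\eqref{form}.

All these norms are finite, and so is $\sup_{t\le T}\|Z_t\|$. For $X$ see
Remark~\ref{r:S}. For $D$ and $Y$, each of the finitely many iterations
preserves square integrability, because $\nabla g$ and $S$ grow at most
linearly.

\emph{The estimate.} Let $z$ be the gradient flow, $\dot z_s=-\nabla g(z_s)$
with $z_0=x_0$. Since $|\dot z_s|\le a+L\int_0^s|\dot z_v|\,dv$, Gronwall's
inequality gives $|\dot z_s|\le ae^{Ls}\le ae^{\beta s}$. Set
\[
r=\sup_{0\le t\le T}e^{-\beta t}\|Z_t-z_t\|<\infty.
\]
The triangle inequality through the point $z_{\hat s}$ gives
\begin{align*}
\|Z_{\hat s}-z_s\|&\le(r+a\gamma)e^{\beta s},\\
\|S(Z_{\hat s})\|\le b+\kappa\|Z_{\hat s}-x_0\|
&\le b+\kappa(r+a/\beta)e^{\beta s}\le(c+\kappa r)e^{\beta s}.
\end{align*}
By \eqref{form}, $\|Z_t-z_t\|\le L\int_0^t\|Z_{\hat s}-z_s\|\,ds+\|M_t\|$. Insert
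the two bounds, integrate, divide by $e^{\beta t}$ and take the supremum:
\begin{equation}\label{key}
r\le\frac L\beta\,(r+a\gamma)+\sqrt{\frac{\gamma}{2\beta m}}\,(c+\kappa r)
\le\frac r2+\frac{a\gamma}4+c\sqrt{\frac{\gamma}{2\beta m}}.
\end{equation}
The last step uses $L/\beta\le1/4$, $\kappa/\sqrt{2\beta}\le1/4$ and
$\gamma/m\le1$. Solving for $r$ shows that each of the three processes
satisfies
\[
\|Z_t-z_t\|\le e^{\beta t}\Big(\frac{a\gamma}2+c\sqrt{\frac{2\gamma}{\beta m}}\Big).
\]
Under any coupling, two of them are at most twice this distance apart.
Squaring and using $(x+y)^2\le2x^2+2y^2$ proves the theorem.
\end{proof}

\subsection*{Proof for the Convex Regime}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Take any coupling, and put $U=X_T-\E X_T$ and $V=Y_T-\E Y_T$. Then
\[
\|X_T-Y_T\|^2=(\E X_T-\E Y_T)^2+\E(U-V)^2.
\]
The diffusion is an Ornstein--Uhlenbeck process, so $\E X_T=ae^{-T}$ and
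$U\sim N(0,v)$ with $v=\gamma b^2(1-e^{-2T})/(2m)$. The recursion is
$y_{k+1}=(1-\gamma)y_k+\gamma\sum_i w_{i,k}u_{i,k}$, so
$\E Y_T=a(1-\gamma)^K\le ae^{-T-T\gamma/2}$. By concavity in $\gamma\in[0,1]$,
\[
\E X_T-\E Y_T\ge ae^{-T}\big(1-e^{-T\gamma/2}\big)
\ge a\gamma e^{-T}\big(1-e^{-T/2}\big).
\]
If all $nK$ data points vanish, then $V=0$. Hence
$\mathbb P(V\ne0)\le nKq=1/12$. Since $\E U^4=3v^2$, the Cauchy--Schwarz
inequality gives
\[
\E(U-V)^2\ge v-\E\big[U^2\mathbf 1_{\{V\ne0\}}\big]
\ge v-\sqrt{3v^2/12}=v/2.
\]
Adding the two contributions proves the proposition.
\end{proof}

\end{document}
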